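# On the Price of Neglecting Impulse Noise by Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder in the sense of Huang (2022) is a ReLU network whose widths strictly decrease from the input dimension $m$. It denoises by keeping the dimensions of the data and neglecting those of the noise. We determine how many dimensions it can keep when the noise overwrites up to $s$ coordinates.

If an encoder of depth $L$ is injective on a $k$-dimensional data set and neglects one overwritten coordinate, then $m-k\ge m/(L+1)+L/2$. So at least $\sqrt{2m}-1/2$ dimensions are lost at every depth, whereas an unrestricted network loses only two. We construct encoders that attain the bound up to a factor $1+O(1/\log m)$ and neglect $s$ coordinates at once, provided $L\ge s(\log m)^C$. The least possible loss is therefore $(1+o(1))\sqrt{2m}$ for all $1\le s\le\sqrt m/(\log m)^C$. This range of $s$ is optimal up to the logarithmic factor.

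## 1 Introduction

A denoising autoencoder is asked to give a corrupted input the same reconstruction as the clean one (Vincent et al., 2010). Huang (2022) explains this by two abilities of a narrowing ReLU network. The network can be bijective on any finite data set (theorem 5 there). It can also turn a perturbation into a *minor feature*, a variation that some layer erases (theorems 12 and 13). Theorem 14 and proposition 8 of that paper conclude that an encoder can discard the noise and retain the meaningful dimensions. They do not say how many dimensions can be retained.

We answer this question for impulse noise, which replaces a few pixels by arbitrary values. The directions of this noise span the whole input space, so no nonzero linear map erases them all.

Let $r(m,s)$ be the least codimension of a data set on which some encoder is injective and neglects $s$ impulses. Our main results give

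$$
r(m,s)=(1+o(1))\sqrt{2m}\qquad\text{for } 1\le s\le \frac{\sqrt m}{(\log m)^{C}}. \tag{1.1}
$$

Without the narrowing condition the answer is $2s$. With it, the first impulse costs $\sqrt{2m}$ dimensions, and almost $\sqrt m$ further impulses cost nothing more to leading order.

### 1.1 Research Methodology

We regard the data set as an error-correcting code over the reals (Wolf, 1983; Candès and Tao, 2005). The argument of Singleton (1964) gives $r(m,s)\ge 2s$, and we know of no stronger earlier bound.

Work on narrow networks has found obstructions to approximation and classification (Hanin and Sellke, 2017; Nguyen, Mukkamala and Hein, 2018). Work on sparse recovery by networks has given approximate decoders that are not required to narrow (Chen et al., 2018). The closest result we know is that of Bamberger, Heckel and Krahmer (2023). They show by a rank argument that one hidden layer cannot recover all 1-sparse vectors from few measurements. They also show that two hidden layers of unspecified width recover sparse vectors approximately.

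Our lower bound is a rank argument as well, but it holds at every depth. It examines the network near one point, as do Hertrich et al. (2021) and Safran (2026).

Most of the work is in the construction. Matching the lower bound allows only $1+o(1)$ nonlinear units per pixel, however many pixels are corrupted. We use the following known ideas.

- Hashing, bit tests and medians locate sparse errors (Gilbert et al., 2006; see also Indyk, 2008).
- Adding a vector from a small space can move information away from unusable positions (Kuznetsov and Tsybakov, 1974).
- Lines through a point provide disjoint alternatives to that point, as in batch codes (Ishai et al., 2004).
- Collisions can be resolved by peeling (Luby et al., 2001).
- Integration over level sets makes a discrete rule continuous (Lovász, 1983).
- Two layers of $O(\sqrt N)$ units hold a table of size $N$ (see Yun, Sra and Jadbabaie, 2019).

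### 1.2 Arrangements and Contributions

Section 2 proves the lower bound for all data manifolds and all depths (theorem 1).

Section 3 removes isolated impulses with one unit per pixel (lemma 4). This settles the case $s=1$ (proposition 1).

Section 4 reduces many impulses to isolated ones. The encoder first locates the impulses without a nonlinear pass over the pixels (lemma 6). It then replaces them by a larger number of impulses that are well separated (lemma 7).

Section 5 proves the matching upper bound (theorem 2) and equation 1.1 (corollary 1). It also compares encoders with PCA when exact denoising is impossible (proposition 2). Section 6 is a discussion.

### 1.3 Several Notes

1. We write $\sigma(t)=\max\{0,t\}$ and $[N]=\{1,\dots,N\}$. The $i$th unit vector is $\delta_i$, and $\mathbf 1[\cdot]$ is an indicator. A vector is $K$-sparse if it has at most $K$ nonzero entries.
2. An *encoder of depth $L$* is a composition of $L$ maps $x\mapsto\sigma(W_\ell x+b_\ell)$ with arbitrary real parameters and widths $m>n_1>\dots>n_L$. This is equation 2.2 of Huang (2022), with the encoding layer counted in $L$.
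3. Logarithms have base 2. In the constructions $m$ is sufficiently large and $\gamma=\lceil\log m\rceil+3$. The notation $\tilde O(K)$ means at most $K\gamma^{O(1)}$. All implied constants are absolute.
4. We use one consequence of Brouwer's invariance of domain: a nonempty open subset of $\mathbb R^k$ has no continuous injection into $\mathbb R^{k'}$ with $k'<k$.

## 2 Limit on Minor Features

### 2.1 Basic Model

**Definition 1.** A *$k$-dimensional data set* is a nonempty set $D\subset(0,1)^m$ that is a topological manifold of dimension $k\ge1$. Its *redundancy* is $m-k$. It is *flat* if it is a relatively open subset of an affine subspace.

**Definition 2.** An encoder $f$ is *$s$-denoising* on $D$ if it is injective on $D$, and $f(y)=f(x)$ whenever $x\in D$ and $y\in[0,1]^m$ differ in at most $s$ coordinates. We denote by $r(m,s)$ the least redundancy of a data set that has an $s$-denoising encoder. If there is no such data set, we put $r(m,s)=m$.

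**Remark.** The equality $f(y)=f(x)$ is the overlapping generalization of Huang (2022). It holds whenever the perturbation becomes a minor feature in some layer.

### 2.2 Basic Principles

**Lemma 1.** *Let an encoder $f$ be injective on a $k$-dimensional data set $D$. Then $n_\ell\ge k$ for all $\ell$. Moreover, there are a point $x_0\in D$, a matrix $A$ of rank at least $k$, a set $U$ of at most $\sum_\ell(n_\ell-k)$ units, and vectors $v_u$ such that*

$$
f(x)=f(x_0)+A(x-x_0)+\sum_{u\in U}a_u(x)\,v_u \tag{2.1}
$$

*for all $x\in\mathbb R^m$ near $x_0$. Here $a_u$ is the output of unit $u$, and it vanishes on $D$ near $x_0$.*

*Proof.* Choose $x_0\in D$ with the largest number of nonzero preactivations. Let $U$ consist of the units whose preactivation at $x_0$ is zero. The other preactivations keep their signs near $x_0$. By maximality, those of $U$ remain zero at all nearby points of $D$.

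Let $P_\ell$ be the diagonal $0/1$ matrix that selects the units of layer $\ell$ with positive preactivation at $x_0$. Near $x_0$, the output of layer $\ell$ is $P_\ell$ times its preactivation, plus $\sum a_u(x)\delta_u$ over the units of $U$ in that layer. Composing these expressions gives equation 2.1 with $A=P_LW_L\cdots P_1W_1$.

On $D$ near $x_0$ the sum in equation 2.1 vanishes, so $A$ is injective there. By note 4 its rank is at least $k$. Every $P_\ell$ then has rank at least $k$, so layer $\ell$ contains at most $n_\ell-k$ units of $U$. ∎

**Theorem 1.** *Let $1\le s\le m/2$, and let an encoder of depth $L$ be $s$-denoising on a $k$-dimensional data set. Then*

$$
\sum_{\ell=1}^L(n_\ell-k)\ge k. \tag{2.2}
$$

*The redundancy $r=m-k$ satisfies $r\ge2s$ and*

$$
r\ \ge\ \frac{m}{L+1}+\frac L2\ \ge\ \sqrt{2m}-\frac12. \tag{2.3}
$$

*Proof.* Put $x=x_0+t\delta_i$ in equation 2.1, with $t\ne0$ small. Since $f(x)=f(x_0)$, the column $A\delta_i$ lies in the span of the vectors $v_u$. This holds for every $i$, so $k\le\operatorname{rank}A\le|U|$. Equation 2.2 follows.

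Since $n_\ell\le m-\ell$, equation 2.2 gives $Lr-L(L+1)/2\ge m-r$. This is the first inequality of equation 2.3. The second follows from $m/(L+1)+(L+1)/2\ge\sqrt{2m}$.

Two points of $D$ that differ in at most $2s$ coordinates have a common corrupted version. They therefore have the same code, and are equal. Thus deleting $2s$ coordinates is injective on $D$, and note 4 gives $k\le m-2s$. ∎

**Remark.** Without narrowing, redundancy $2s<m$ suffices. Take $D$ parallel to the kernel of a $2s\times m$ Vandermonde matrix. The corrupted points lie in finitely many polytopes. On each of them the clean point is an affine function of the corrupted one, and these functions agree on overlaps. A continuous piecewise linear extension is computed by a ReLU network (Arora et al., 2018).

**Example.** For $m=784$, neglecting one pixel costs at least 198 dimensions at depth 3, and at least 40 at any depth.

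## 3 Encoder for One Impulse

In the constructions, most units of a layer carry the image, and the remaining ones compute corrections to it. We fix an integer $w\ge\sqrt{2m}$, which will be roughly the number of remaining units in the first layers.

### 3.1 Preliminaries

**Definition 3.** A *routine* is a sequence of ReLU layers with input $y\in[0,1]^m$. A number is *available* after a layer if it is an affine function of that layer's outputs.

The routine maintains an available vector called the *word*, initially $(y_i-\frac12)_{i\le n}$ for some $n<m$. It may *pad* the word by appending zeros. At every stage we write the word as $z+e$. Here $z$ is the clean word, padded by zeros, and $e$ is the current *error*. The routine *clears* an error if it ends with $e=0$.

A *check* is a fixed linear functional that is required to vanish on $z$. Its value on $e$ is then available, since it equals its value on the word.

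All available numbers are bounded on the cube. Each can therefore be carried through a layer by one unit with a large bias. The word takes one unit per entry, and the other units of a layer form the *workspace*. Adding linear combinations of available numbers to the word costs nothing.

An absolute value, or the maximum or minimum of two numbers, takes one layer of $O(1)$ units. With $O(N)$ units per layer, the maximum of $N$ numbers takes $\lceil\log N\rceil$ layers. Sorting them by odd–even transposition takes $N$ layers.

**Lemma 2.** *Let $c,S,\Lambda$ be positive integers with $\Lambda\le c$ and $c+2S<m$, and put $n=m-S-c$. Suppose that a routine of $\Lambda-1$ layers uses at most $S$ checks, has at most $m-\ell$ units in layer $\ell$, and clears every $s$-sparse error. Then some flat data set of redundancy at most $c+2S$ has an $s$-denoising encoder of depth $\Lambda$.*

*Proof.* Let $D$ consist of the $x\in(0,1)^m$ such that $x_i=\frac12$ for $i>n$ and all checks vanish on $(x_i-\frac12)_{i\le n}$. It is flat, and its dimension $k$ satisfies $n-S\le k\le n$.

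Add idle units so that layer $\ell$ has exactly $m-\ell$ units. Suppose the input differs from $x\in D$ in at most $s$ coordinates. Then $x$ is available at the end of the routine. Append a layer that outputs $k$ coordinates which determine the points of $D$. These coordinates are positive, so the ReLU does not change them. The widths strictly decrease because $k\le n<m-\Lambda+1$. ∎

We next need a way of computing with positions that remains exact for arbitrarily faint impulses.

**Definition 4.** The *packet* with *weight* $\mu\ge0$ and *label* $\lambda$ is the vector $(\mu,\mu\lambda)$, where $\lambda$ is a string of bits $\pm1$. If $\mu=0$, the label is immaterial.

Let $I$ be an index set with $|I|\le2m$. Give each $i\in I$ a distinct name $\chi(i)$, formed by the $\pm1$ binary expansions of two numbers in $[\lceil\sqrt{2m}\rceil]$. For $\varepsilon=\pm1$, a packet with weight $\mu$ and label $\varepsilon(1,\chi(i))$ *represents* the vector $\varepsilon\mu\delta_i$. A list of packets represents the sum of their vectors.

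**Lemma 3.** *The following operations can be performed on packets whose labels have length $\tilde O(1)$.*

*(a) One unit computes $\mu\,\mathbf 1[\lambda\text{ has prescribed values at prescribed places}]$. A Boolean circuit of size $\tilde O(1)$ can be applied to the label with $\tilde O(1)$ layers and units.*

*(b) The weight can be lowered to any available $\nu\in[0,\mu]$ with $\tilde O(1)$ layers and units. At the same cost, two packets give $\min(\mu,\mu')\,\mathbf 1[P(\lambda,\lambda')]$ for any predicate $P$ with a circuit of size $\tilde O(1)$.*

*(c) If the label names an index $i$, any fixed function of $i$ with $\tilde O(1)$ output bits can be appended to it. This takes $\tilde O(1)$ layers of $w+\tilde O(1)$ units. Labels that name no index can be detected at the same cost.*

*Proof.* (a) If the values $\pi_j$ are prescribed at $t$ places, use the unit $\sigma(\sum_j\pi_j\mu\lambda_j-(t-1)\mu)$. Its output $o$ is $\mu$ or $0$, and $2o-\mu$ is a new label bit at weight $\mu$. This gives AND gates. Negation is linear.

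(b) Clip every entry of the packet to $[-\nu,\nu]$. For two packets, lower both weights to their minimum, concatenate the labels and apply (a).

(c) Remove the sign $\varepsilon$ by (a), and let $\alpha,\beta$ be the two halves of the name. Let $G(\alpha,\beta)\in\{0,1\}$ be a desired bit, with $G=0$ on strings that name no index. A first layer computes $\mu\mathbf 1[\alpha=\alpha']$ for the at most $w$ values $\alpha'$. A second layer computes the terms of

$$
\mu G(\alpha,\beta)=\sum_{\beta'}\sigma\Big(\sum_{\alpha'}G(\alpha',\beta')\,\mu\mathbf 1[\alpha=\alpha']-\mu\operatorname{dist}(\beta,\beta')\Big).
$$

Here dist is the Hamming distance, so $\mu\operatorname{dist}(\beta,\beta')$ is linear in the packet. The terms with $\beta'\ne\beta$ vanish, which proves the identity. Repeat for each output bit. ∎

### 3.2 One Constructed Solution

Extracting the positive and negative parts of an impulse separately would take two units per pixel. The next lemma needs about one.

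**Lemma 4.** *Let a word of length at most $m$ be divided into $Q$ fixed blocks whose sizes are multiples of $q^2$. Suppose that the error has at most one nonzero entry in each block. Then it can be cleared with $O(Q\gamma)$ checks, $O(Q\gamma)$ storage units per layer, and the following layers:*

- *two preliminary layers, each with $j_1$ additional units;*
- *further layers with $j_1\ge j_2\ge\cdots$ additional units, provided that*

$$
\sum_t\Big[\Big(1-\frac4q\Big)j_t-q^2\Big]\ge m. \tag{3.1}
$$

*Proof.* Cut each block into $q\times q$ tiles. In this proof, let the name $\chi(i)$ list the tile, row and column of $i$ in binary. The checks of a block are the entries of $\sum_i e_i(1,\chi(i))$, summed over the block. Together with the absolute value $\mu$ of the first entry, they form a packet that represents the error $\varepsilon\mu\delta_i$ of the block. The first preliminary layer computes these packets, and later layers store them.

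For a tile of this block, put

$$
X_\alpha=\varepsilon\mu\,\mathbf 1[i\text{ is in row }\alpha\text{ of the tile}],\qquad
Y_\beta=\mu\,\mathbf 1[i\text{ is in column }\beta\text{ of the tile}].
$$

By lemma 3(a), each of these numbers takes two units, one for each sign. So one layer of $4q$ helper units provides them all. The error at position $(\alpha,\beta)$ of the tile equals

$$
\sigma(X_\alpha+2Y_\beta-\mu)-Y_\beta. \tag{3.2}
$$

Indeed, $|X_\alpha|\le\mu$. If $Y_\beta=\mu$, the expression is $X_\alpha$. If $Y_\beta=0$, it is $0$.

The layer after the helpers therefore treats the tile with $q^2$ main units. The term $Y_\beta$ is added to the word on entering that layer, and the output of the main unit is subtracted on leaving it.

Let the $t$th layer hold the main units of $\lfloor j_t/(q^2+4q)\rfloor$ tiles and the helpers for the next layer. These fit because $j_{t+1}\le j_t$. The second preliminary layer holds the first helpers. The $t$th layer can treat at least $(1-4/q)j_t-q^2$ entries, so equation 3.1 ensures that every tile is treated. ∎

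**Proposition 1.** $r(m,1)=\sqrt{2m}+O(m^{1/3})$.

*Proof.* Take $q=\lceil m^{1/6}\rceil$ and a single block, padded to a multiple of $q^2$. The padding, storage and checks together number at most some $S=O(m^{1/3})$.

With $n=m-S-c$, a layer of width $m-\ell$ has $c-\ell$ additional units. Use layers 1 and 2 as the preliminary layers, followed by layers $3,\dots,c-1$. The left side of equation 3.1 is at least $(1-4/q)(c-3)^2/2-q^2c$. This reaches $m$ for some $c=\sqrt{2m}+O(m^{1/3})$. Lemma 2 with $\Lambda=c$ gives the upper bound, and theorem 1 gives the lower bound. ∎

## 4 Spreading Mechanism

Several impulses may fall in the same block. Lemma 4 already spends nearly all the units that theorem 1 allows, so we cannot afford a second pass over the pixels. This section changes the error into one to which lemma 4 applies, at a cost much smaller than one pass.

### 4.1 Locating the Impulses

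**Lemma 5.** *Let $|I|\le2m$ and let $d,K$ be positive integers. There are maps $h_1,\dots,h_d:I\to[dK]$ such that every $T\subset I$ with $1\le|T|\le K$ satisfies*

$$
\sum_{j=1}^d\big(|T|-|h_j(T)|\big)<\gamma|T|. \tag{4.1}
$$

*Proof.* Choose all values independently and uniformly. For a set $T$ of size $t$, reveal its $dt$ values in order. Each repeats an earlier value of the same map with conditional probability at most $1/d$. The left side of equation 4.1 counts these repeats. So the failure probability is at most

$$
\binom{dt}{\gamma t}d^{-\gamma t}\le(3/\gamma)^{\gamma t}\le2^{-\gamma t}.
$$

The sum over all $T$ is at most $\sum_{t\ge1}(2m)^t2^{-\gamma t}\le\sum_{t\ge1}4^{-t}<1$. ∎

**Definition 5.** Fix the maps of lemma 5 with $d=12\gamma+1$. The *$K$-sketch* of $e\in\mathbb R^I$ consists of the vectors

$$
\sum_{i:\,h_j(i)=b}e_i\,(1,\chi(i)),\qquad j\in[d],\ b\in[dK].
$$

We call $j$ the *table* and $b$ the *bucket*. The sketch is linear in $e$ and has $\tilde O(K)$ entries.

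**Lemma 6.** *Let $|I|\le2m$. Each of the following can be done with workspace $w+\tilde O(K)$.*

*(a) From a list of $\tilde O(K)$ packets, compute the $K$-sketch of the vector it represents. This takes $\tilde O(K)$ layers.*

*(b) From the $K$-sketch of a $K$-sparse vector $e$, compute a list of $\tilde O(K)$ packets that represents $e$. This takes $\tilde O(K)$ layers.*

*(c) From the $K$-sketch of a $K$-sparse vector $e$, subtract $Be$ from the word, for any fixed matrix $B$. This takes $O(\gamma^3|I|/w)+\tilde O(1)$ layers.*

*Proof.* **Part 1.** For (a), treat the packets one at a time. Append $h_1(i),\dots,h_d(i)$ to the label by lemma 3(c). For all $(j,b)$ in parallel, lower a copy of the packet to weight $\mu\mathbf 1[h_j(i)=b]$, and add its original label entries to that bucket. Each packet takes $\tilde O(1)$ layers.

**Part 2.** We describe a round of decoding that serves for both (b) and (c). In each bucket, let $\mu$ be the least absolute value of an entry, and clip all entries to $[-\mu,\mu]$. This gives a packet of weight $\mu$. Define $v^j_i=\varepsilon\mu$ if the packet in bucket $h_j(i)$ of table $j$ has label $\varepsilon(1,\chi(i))$, and $v^j_i=0$ otherwise. Put

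$$
u_i=\operatorname{median}(v^1_i,\dots,v^d_i).
$$

Let $T$ be the support of $e$. The vectors $v^j$ and $e$ agree on every bucket that contains at most one element of $T$. On a bucket with $t\ge2$ elements of $T$, they differ in at most $t+1\le3(t-1)$ places. By equation 4.1, there are at most $3\gamma|T|$ pairs $(j,i)$ with $v_i^j\ne e_i$.

An index with $u_i\ne e_i$ accounts for more than $d/2>6\gamma$ such pairs. Hence $e-u$ has at most $|T|/2$ nonzero entries. We replace the sketch by that of $e-u$ and repeat. After $\gamma$ rounds the remainder is zero, so the vectors $u$ of all rounds sum to $e$.

**Part 3.** For (b), we must represent $u$ by packets. First use lemma 3(c) on each of the $d^2K$ bucket packets. Lower its weight to zero unless it names an index belonging to its own bucket. Each table now has at most one packet of positive weight with a given label.

Fix a label $\varepsilon(1,\chi(i))$, and let $\mu_j=\sigma(\varepsilon v^j_i)$ be its weight in table $j$. The total weight that this label should receive is $M=\operatorname{median}_j\mu_j=\sigma(\varepsilon u_i)$.

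Given the packet with this label in table $j$, compare it with all packets of table $j'$ by lemma 3(b), with equality of labels as the predicate. The sum of the results is $\min(\mu_j,\mu_{j'})$. Now lower its weight to

$$
\sigma\Big(\operatorname{median}_{j'}\min(\mu_j,\mu_{j'})-\max_{j'<j}\min(\mu_j,\mu_{j'})\Big),
$$

where an empty maximum is zero. All comparisons use the weights from before this lowering.

The new weight is the length of the set of $\tau\in[0,M)$ for which $j$ is the first table with $\mu_j>\tau$. The new weights of the label therefore sum to $M$, and the new packets represent $u$.

Each packet takes $\tilde O(1)$ layers, because its comparisons run in parallel. We store the new packets and update the sketch by (a). The $\gamma$ rounds produce $\gamma d^2K$ packets in $\tilde O(K)$ layers.

**Part 4.** For (c), compute $u_i$ directly for every $i\in I$. Each $v_i^j$ takes two units by lemma 3(a). The median takes $d$ layers of $O(d)$ units. We can thus treat $\Omega(w/d)$ indices in $O(d)$ layers.

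As each $u_i$ becomes available, subtract $u_iB\delta_i$ from the word. Also subtract the sketch of $u_i\delta_i$ from a copy of the sketch kept for the next round. Both updates are linear. The $\gamma$ rounds take $O(\gamma d^2|I|/w)+\tilde O(1)$ layers. ∎

### 4.2 Separating the Impulses

Subtracting the value of an impulse along a whole line removes it from its own position and places it on the other points of the line. There will be far fewer lines than pixels, so this operation is cheap. The line must be chosen so as to avoid collisions, and the resulting error must depend continuously on the input.

**Lemma 7.** *Let $I$ be a fixed set of at most $m$ entries of the word, on which the error is $K$-sparse. One can pad $I$ with $\tilde O(1)$ entries and divide the padded set into $\tilde O(K)$ fixed blocks so that the following holds. There is a routine after which each block contains at most $\gamma$ nonzero entries of the error, and at most one if $K\le\gamma$.*

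*The routine changes no entry outside the padded set. It uses $\tilde O(K)$ checks, workspace $w+\tilde O(K)$, and $O(|I|/(w\gamma))+\tilde O(K)$ layers.*

*Proof.* **Step 1: Lines and blocks.** Take the entries of the $K$-sketch on $I$ as checks. Lemma 6(b) gives a fixed number $N=\tilde O(K)$ of packets such that, on $I$,

$$
e=\sum_{\kappa=1}^N\varepsilon_\kappa\mu_\kappa\delta_{i_\kappa}.
$$

The indices $i_\kappa$ need not be distinct. Put

$$
(J,R)=\begin{cases}(1,\ 2\gamma N)&\text{if }K\le\gamma,\\ (\gamma,\ 4\gamma)&\text{if }K>\gamma.\end{cases}
$$

Choose a prime $g$ with $R\gamma^4\le g\le2R\gamma^4$. In both cases $g=\tilde O(1)$.

Let $F=\mathbb F_g^2$. Pad $I$ with fewer than $g^2$ entries and identify it with a product $\mathcal A\times F$. We call the elements of $\mathcal A$ *sheets*, and write $i_\kappa=(a_\kappa,p_\kappa)$. In each sheet we use the lines of $R$ fixed directions $\omega\in[R]$. The total number of these lines is

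$$
|\mathcal A|\,Rg\le|\mathcal A\times F|/\gamma^4. \tag{4.2}
$$

Apply lemma 5 to $\mathcal A$, with $d=g^2$ and with $N$ in place of $K$. It gives maps $h_p:\mathcal A\to[g^2N]$ indexed by $p\in F$. The blocks are the sets $\{(a,p):h_p(a)=b\}$, one for each pair $(p,b)$. There are $g^4N=\tilde O(K)$ of them. Distinct entries of a block lie in distinct sheets.

**Step 2: Peeling.** Let $T$ be a set of sheets and $a\in T$. Call a point $p$ *shared for $a$ in $T$* if $h_p(a)=h_p(a')$ for some $a'\in T\setminus\{a\}$. Let $\Phi(T)$ consist of the sheets in $T$ that have at least $R$ shared points. The map $\Phi$ preserves inclusion.

For each $p$, at most $2(|T|-|h_p(T)|)$ sheets have $p$ as a shared point. So for $1\le|T|\le N$, equation 4.1 gives $|\Phi(T)|<2\gamma|T|/R$. This is at most $1$ when $J=1$, and equals $|T|/2$ when $J=\gamma$. Since $|T|\le m<2^\gamma$, in both cases

$$
\Phi^J(T)=\emptyset. \tag{4.3}
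$$

**Step 3: Choosing the lines.** For each level $\tau\ge0$, put $T_\tau=\{a_\kappa:\mu_\kappa>\tau\}$. Given $\kappa$ and $\tau<\mu_\kappa$, let $j$ be the largest integer with $a_\kappa\in\Phi^j(T_\tau)$. By equation 4.3, $0\le j<J$.

Fewer than $R$ points are shared for $a_\kappa$ in $\Phi^j(T_\tau)$. The $R$ lines through $p_\kappa$ are disjoint once $p_\kappa$ is removed. Hence one of these punctured lines contains no shared point. Assign to $(\kappa,\tau)$ the first direction with this property.

Let $\nu_{\kappa\omega}$ be the length of the set of $\tau\in[0,\mu_\kappa)$ that are assigned direction $\omega$. Then $\sum_\omega\nu_{\kappa\omega}=\mu_\kappa$. Let $E_{\kappa\omega}$ be the indicator vector of the line through $i_\kappa$ in direction $\omega$. The routine will change the error to

$$
e'=e-\sum_{\kappa,\omega}\varepsilon_\kappa\nu_{\kappa\omega}E_{\kappa\omega}
=-\sum_{\kappa,\omega}\varepsilon_\kappa\nu_{\kappa\omega}\,(E_{\kappa\omega}-\delta_{i_\kappa}). \tag{4.4}
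$$

Every nonzero entry $(a,p)$ of $e'$ lies on an assigned punctured line. So it has a pair $(\tau,j)$ such that $a\in\Phi^j(T_\tau)$ and $p$ is not shared for $a$ in $\Phi^j(T_\tau)$.

Suppose that two distinct nonzero entries $(a,p)$ and $(a',p)$ of one block have pairs $(\tau,j)$ and $(\tau',j)$ with the same $j$. Say $\tau\le\tau'$. Then $a'\in\Phi^j(T_{\tau'})\subset\Phi^j(T_\tau)$ and $h_p(a')=h_p(a)$. This makes $p$ shared for $a$ in $\Phi^j(T_\tau)$, a contradiction. Each block therefore contains at most $J$ nonzero entries of $e'$.

**Step 4: Computing the lengths.** Append $a_\kappa$, $p_\kappa$ and all values $h_p(a_\kappa)$ to the label of packet $\kappa$. Starting from $\theta^0_\kappa=\mu_\kappa$, compute for $0\le j<J$

$$
\phi^j_{\kappa p}=\max_{\kappa'}\ \min(\theta^j_\kappa,\theta^j_{\kappa'})\,\mathbf 1\big[a_{\kappa'}\ne a_\kappa,\ h_p(a_{\kappa'})=h_p(a_\kappa)\big],
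$$

$$
\theta^{j+1}_\kappa=\text{the $R$th largest of the numbers }\phi^j_{\kappa p},\quad p\in F.
$$

We claim that for every $\tau\ge0$,

$$
\tau<\theta^j_\kappa\iff \tau<\mu_\kappa\ \text{ and }\ a_\kappa\in\Phi^j(T_\tau). \tag{4.5}
$$

This is clear for $j=0$. If it holds for $j$, then $\Phi^j(T_\tau)=\{a_\kappa:\theta_\kappa^j>\tau\}$. So $\tau<\phi^j_{\kappa p}$ exactly when $\tau<\theta^j_\kappa$ and $p$ is shared for $a_\kappa$ in $\Phi^j(T_\tau)$. Requiring this for at least $R$ points $p$ gives equation 4.5 for $j+1$.

Next compute

$$
\psi^j_{\kappa\omega}=\max_{p\in F}\ \min\Big(\phi^j_{\kappa p},\ \mu_\kappa\mathbf 1\big[p\ne p_\kappa,\ p-p_\kappa\text{ has direction }\omega\big]\Big).
$$

The levels for which step 3 uses the integer $j$ form the interval $[\theta^{j+1}_\kappa,\theta^j_\kappa)$. At such a level, the punctured line of direction $\omega$ has no shared point exactly when $\tau\ge\psi^j_{\kappa\omega}$. Therefore

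$$
\nu_{\kappa\omega}=\sum_{j=0}^{J-1}\sigma\Big(\min\big(\theta^j_\kappa,\psi^j_{\kappa1},\dots,\psi^j_{\kappa,\omega-1}\big)-\max\big(\theta^{j+1}_\kappa,\psi^j_{\kappa\omega}\big)\Big).
$$

Since $\theta^j_\kappa\le\mu_\kappa$, the products with indicators are operations of lemma 3(a) and (b). Everything else is a sum, maximum, minimum or sorting operation. For each $j$ and $\kappa$, we treat all $\kappa'$ and $p$ in parallel, with $\tilde O(1)$ layers of $\tilde O(N)$ units. The whole step takes $\tilde O(K)$ layers.

**Step 5: Changing the word.** For each $\kappa$ and $\omega$, lower a copy of packet $\kappa$ to weight $\nu_{\kappa\omega}$. Relabel it by its sign and its line, using lemma 3(c). These $NR$ packets represent an $NR$-sparse vector indexed by the lines.

Compute its $NR$-sketch by lemma 6(a). Then apply lemma 6(c), where the columns of $B$ are the indicator vectors of the lines. This carries out equation 4.4. We have $NR=\tilde O(K)$, so by equation 4.2 the step takes $O(|I|/(w\gamma))+\tilde O(K)$ layers. ∎

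## 5 Encoder for Many Impulses

### 5.1 Main Results

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $m$. Let $s,L$ be positive integers with $L\ge s(\log m)^C$, and suppose that*

$$
r^*=\Big(1+\frac C{\log m}\Big)\Big(\frac mL+\frac L2\Big)<m.
$$

*Then some flat data set of redundancy at most $r^*$ has an $s$-denoising encoder of depth at most $L$.*

*Proof.* Put $w=\lceil m/L+L/2\rceil$ and $\Lambda=\min(L,w)$. Then $w\ge\sqrt{2m}$, $m/w\le L$ and $w\ge\Lambda\ge L/2$. Considering the two possible values of $\Lambda$ separately shows that

$$
\Lambda(w-\Lambda/2)\ge m. \tag{5.1}
$$

**Part 1: The routine.** For a word of any length $n<m$, proceed in three stages.

1. Apply lemma 7 to the whole word with $K=s$. This leaves $\tilde O(s)$ blocks, of total size at most $2m$, with at most $\gamma$ errors each.
2. Apply lemma 7 with $K=\gamma$ to each of these blocks in turn, reusing the workspace. This leaves $\tilde O(s)$ blocks with at most one error each.
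3. Pad each block to a multiple of $\gamma^2$ entries, and apply lemma 4 with $q=\gamma$.

There is a number $S=\tilde O(s)$, independent of $n$ and $w$, that bounds the sum of the checks, the padding, the storage, and the workspace beyond $w$ in stages 1 and 2. Let $t_0$ count the layers of stages 1 and 2 together with the two preliminary layers of stage 3. Then $t_0=O(m/(w\gamma))+\tilde O(s)$.

If $C$ is large enough, the hypothesis on $L$ gives

$$
S\le L/\gamma,\qquad\gamma^2\le L/\gamma,\qquad t_0=O(L/\gamma). \tag{5.2}
$$

**Part 2: The widths.** Let $c=w+\lceil C_1w/\gamma\rceil$, with an absolute constant $C_1$ chosen below. For large $m$ we have $c\le2w$. By equation 5.2,

$$
c+2S=\big(1+O(1/\gamma)\big)\Big(\frac mL+\frac L2\Big).
$$

Choosing $C$ large in terms of $C_1$ ensures that $c+2S\le r^*<m$.

Put $n=m-S-c$. A layer of width $m-\ell$ then has $c-\ell$ units beyond the first $n+S$. For large $C_1$ we have $c-t_0\ge w$, so the first $t_0$ layers fit.

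The padded word has length at most $n+S\le m$. We give layers $t_0+1,\dots,\Lambda-1$ to the rest of stage 3. By equations 5.1 and 5.2, the left side of equation 3.1 is

$$
\begin{aligned}
\sum_{\ell=t_0+1}^{\Lambda-1}\Big[\Big(1-\frac4\gamma\Big)(c-\ell)-\gamma^2\Big]
&\ge\sum_{\ell=0}^{\Lambda-1}(c-\ell)-(t_0+1)c-\Lambda\Big(\frac{4c}\gamma+\gamma^2\Big)\\
&\ge\Lambda\Big(c-\frac\Lambda2\Big)-O\Big(\frac{\Lambda w}\gamma\Big)\\
&\ge m+C_1\frac{\Lambda w}\gamma-O\Big(\frac{\Lambda w}\gamma\Big).
\end{aligned}
$$

The implied constant does not depend on $C_1$, because $c\le 2w$. So the sum is at least $m$ when $C_1$ is large. The routine therefore clears every $s$-sparse error, and lemma 2 completes the proof. ∎

**Remark.** On clean and corrupted inputs, every unit of this encoding layer is active. The difference between the two inputs to that layer lies in the kernel of its weight matrix. The noise is thus a minor feature in the sense of definition 16 of Huang (2022). An affine decoder restores the clean image.

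**Corollary 1.** *For all sufficiently large $m$ and $1\le s\le m/2$,*

$$
\max\Big\{2s,\ \sqrt{2m}-\frac12\Big\}\ \le\ r(m,s)\ \le\ \Big(1+\frac C{\log m}\Big)\Big(\sqrt{2m}+s(\log m)^C\Big).
$$

*Moreover, $r(m,s)=(1+O(1/\log m))\sqrt{2m}$ uniformly for $1\le s\le\sqrt m/(\log m)^C$.*

*Proof.* The lower bound is theorem 1. For the upper bound, apply theorem 2 with $L=\lceil\max\{\sqrt{2m},\,s(\log m)^C\}\rceil$. If $r^*\ge m$, use $r(m,s)\le m$ instead. In the last range of $s$ we have $L=\lceil\sqrt{2m}\rceil$, and so $m/L+L/2\le\sqrt{2m}+1/2$. ∎

### 5.2 Comparison with PCA

On flat data of dimension $k$, PCA with $k$ components is the orthogonal projection onto the affine hull. For an impulse of amplitude $t$ at a uniformly random pixel, its mean squared error is $kt^2/m$. When the redundancy is $o(\sqrt m)$, an encoder with the same code dimension can hardly improve on this for faint impulses.

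**Proposition 2.** *Let $D$ be flat, with dimension $k$ and redundancy $r$. Let $f$ be an encoder with $n_L=k$, and let $f_d:\mathbb R^k\to\mathbb R^m$ be any map with $f_d(f(x))=x$ on $D$. Then there is $x_0\in D$ such that, for all sufficiently small $|t|$,*

$$
\frac1m\sum_{i=1}^m\big\|f_d(f(x_0+t\delta_i))-x_0\big\|^2\ \ge\ \Big(k-\frac{r(r-1)}2\Big)\frac{t^2}m .
$$

*Proof.* The encoder is injective on $D$, so lemma 1 applies. The numbers $n_\ell-k$ are distinct elements of $\{0,\dots,r-1\}$. Hence $|U|\le r(r-1)/2$.

Let $V$ be the direction space of $D$. The matrix $A$ maps $V$ bijectively onto $\mathbb R^k$; let $G:\mathbb R^k\to V$ be the inverse. Every code near $f(x_0)$ belongs to a point of $D$ near $x_0$. So $f_d(f(x_0)+\eta)=x_0+G\eta$ for small $\eta$. By equation 2.1, the reconstruction error for pixel $i$ is $tGA\delta_i$ plus a combination of the vectors $Gv_u$.

Let $V'$ be the subspace of $V$ orthogonal to all $Gv_u$, and let $\Pi$ be the orthogonal projection onto $V'$. The sum of the squared errors is at least $t^2\|\Pi GA\|_F^2$. The matrix $\Pi GA$ is the identity on $V'$, so its squared Frobenius norm is at least $\dim V'\ge k-|U|$. ∎

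## 6 Discussion

To neglect impulse noise, an encoder needs one spare unit for each dimension of the data. Theorem 2 shows that $1+o(1)$ spare units per dimension are enough, even for many impulses. Strictly decreasing widths between $m$ and $m-r$ supply about $r^2/2$ spare units, which explains the threshold $\sqrt{2m}$.

The lower bounds use arbitrarily faint impulses, in keeping with the local definition of minor features. They make no claim about noise whose amplitude is bounded away from zero. The upper bounds use a designed data set and designed weights. They identify the best that the architecture permits, and do not show that training reaches it.

Two ranges remain open. For $s$ above $\sqrt m/(\log m)^C$, corollary 1 determines $r(m,s)$ only up to a power of $\log m$. For depths below $s(\log m)^C$, we do not know whether the first inequality of equation 2.3 is sharp.

## References

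Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. (2018). Understanding deep neural networks with rectified linear units. *ICLR*.

Bamberger, S., Heckel, R., and Krahmer, F. (2023). Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836.

Candès, E. J., and Tao, T. (2005). Decoding by linear programming. *IEEE Transactions on Information Theory*, 51(12).

Chen, X., Liu, J., Wang, Z., and Yin, W. (2018). Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*.

Gilbert, A. C., Strauss, M. J., Tropp, J. A., and Vershynin, R. (2006). Algorithmic linear dimension reduction in the $\ell_1$ norm for sparse vectors. *Allerton Conference*.

Hanin, B., and Sellke, M. (2017). Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

Hertrich, C., Basu, A., Di Summa, M., and Skutella, M. (2021). Towards lower bounds on the depth of ReLU neural networks. *NeurIPS*.

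Huang, C. (2022). On a mechanism framework of autoencoders. arXiv:2208.06995.

Indyk, P. (2008). Explicit constructions for compressed sensing of sparse signals. *SODA*.

Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A. (2004). Batch codes and their applications. *STOC*.

Kuznetsov, A. V., and Tsybakov, B. S. (1974). Coding in a memory with defective cells. *Problemy Peredachi Informatsii*, 10(2).

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer.

Luby, M., Mitzenmacher, M., Shokrollahi, M. A., and Spielman, D. A. (2001). Efficient erasure correcting codes. *IEEE Transactions on Information Theory*, 47(2).

Nguyen, Q., Mukkamala, M. C., and Hein, M. (2018). Neural networks should be wide enough to learn disconnected decision regions. *ICML*.

Safran, I. (2026). A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417.

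Singleton, R. C. (1964). Maximum distance $q$-nary codes. *IEEE Transactions on Information Theory*, 10(2).

Vincent, P., Larochelle, H., Lajoie, I., Bengio, Y., and Manzagol, P.-A. (2010). Stacked denoising autoencoders: Learning useful representations in a deep network with a local denoising criterion. *Journal of Machine Learning Research*, 11.

Wolf, J. K. (1983). Redundancy, the discrete Fourier transform, and impulse noise cancellation. *IEEE Transactions on Communications*, 31(3).

Yun, C., Sra, S., and Jadbabaie, A. (2019). Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity. *NeurIPS*.
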